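# The feasible central subspace and the polynomial-time efficiency bound for average causal effect in Gaussian index models

Claude

*Autonomous unpublished manuscript*

**Abstract**: Efficient estimators of an average causal effect under dimension reduction presuppose that the reduction can be computed. We study what polynomial-time procedures can achieve when only part of it can. The covariates are standard Gaussian in dimension $p$, and the sample size is $p^\kappa$ with $\kappa>1$. The treatment and a bounded response depend on $d$ unknown indices through a fixed smooth link bounded away from zero. Along a subsequence of dimensions, and outside at most $d$ values of $\kappa$, inference is governed by the largest subspace that can be estimated consistently in polynomial time. No polynomial-time test separates local alternatives that agree on this subspace. When the response model may be locally wrong, the efficiency bound for such procedures is the semiparametric bound of the reduced data if the subspace contains the propensity indices, and is infinite otherwise. For $\kappa>2$, dimension reduction followed by augmented weighting attains the finite bound. If the subspace is zero, no polynomial-time test distinguishes the study from a completely randomized experiment. The proofs use no hardness assumption. They bound the subspace from below but do not determine it.

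## 1 Introduction

Observational studies often record far more covariates than can be adjusted for nonparametrically. Sufficient dimension reduction (Li, 1991; Cook, 1998) replaces them by a few linear combinations. Luo et al. (2017) applied it to the response models, and Liu et al. (2018) to the propensity score. Ghosh, Ma and de Luna (2018) reduced all the nuisance models. They combined the fits through imputation, augmented inverse probability weighting (AIPW) and shrinkage, aiming at an estimator that is feasible, robust and efficient. Recent work treats nonlinear reductions (Choi et al., 2026) and greedy projection pursuit (Wang et al., 2026). The guarantees in this literature rest on conditions under which the search for the directions succeeds.

That search can be hard. With $p$ Gaussian covariates, a sample of order $p$ identifies a single index, but the known noise-tolerant polynomial-time methods need about $p^{k/2}$ observations, where $k$ depends on the link and can be arbitrarily large. Lower bounds for statistical query and low-degree algorithms were obtained by Diakonikolas et al. (2017) and Damian et al. (2024), and for several indices by Damian et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026). A causal effect, however, is a single number. A procedure might conceivably remove the bias or the variance due to a direction without ever finding that direction.

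We rule out such shortcuts for locally uniform inference, in Gaussian index models with a fixed smooth link bounded away from zero. We call the largest subspace that can be estimated consistently in polynomial time the *feasible central subspace*. Our results hold along a subsequence of dimensions, for $n=p^\kappa$ and all but at most $d$ exponents $\kappa>1$.

First, this subspace is locally sufficient for every polynomial-time procedure. At the root-$n$ scale, the remaining directions act as if they had not been measured. This gives an explicit efficiency bound for the average causal effect. When the bound is finite and $\kappa>2$, dimension reduction followed by AIPW attains it.

Second, if the subspace is zero, then no polynomial-time test detects any dependence on the covariates. Detecting a direction and estimating one therefore have the same sample size exponent.

These statements cover all polynomial-time real-arithmetic algorithms, with programs allowed to depend on $p$. They hold whether or not the restricted lower bounds above predict the correct thresholds.

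Several ingredients have precedents. Klaassen (1987) showed that a locally asymptotically linear estimator yields an estimator of its influence function. Gradient outer products are a standard tool of dimension reduction (Xia et al., 2002), and Diakonikolas et al. (2024) applied them to smoothed functions accessed by queries. Our bound has the form found by van der Vaart (1991) for indirectly observed data. Lemma A.4 is a variant of the low-degree calculation of Brennan et al. (2021). Reductions from search to testing are familiar in cryptography, where they lose a polynomial factor in the sample size (Applebaum, 2013) or use algebraic structure (Micciancio and Mol, 2011). To our knowledge, the sufficiency theorems and the elimination argument of Appendix A.4 are new.

## 2 Model and Feasible Dimension Reduction

Let $T\in\{0,1\}$ be the treatment, $Y_0,Y_1$ the potential responses, $Y=Y_T$ and $W=(T,Y)$. We observe independent copies of $O=(X,W)$ and assume strong ignorability. The law of $W$ given $X$ depends only on $Z=B^{\rm T}X$, where $B$ is an unknown $p\times d$ matrix with orthonormal columns. The propensity score and the two responses may use different subspaces of $\mathbb R^d$. Write
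$$
\pi(Z)=\operatorname{pr}(T=1\mid Z),\qquad m_t(Z)=E(Y\mid Z,T=t),\qquad D=E\{m_1(Z)-m_0(Z)\}.
$$
The dimension $d$ and the law $\mu$ of $(Z,W)$ stay fixed as $p\to\infty$. Let $\nu$ be the law of $W$. We use the following conditions.

**C1** $X\sim N(0,I_p)$. The response is bounded, $0<\operatorname{pr}(T=1)<1$, and $Y$ is not constant among the treated.

**C2** Given $Z=z$, $W$ has a density $\lambda(w\mid z)$ with respect to $\nu$. It lies between two positive constants, and its derivatives in $z$ of each order are bounded.

Let $P_B$ be the law of $O$, and put $Q=N(0,I_p)\otimes\nu$. For a subspace $S\subset\mathbb R^d$, let $\Pi_S$ be the orthogonal projection onto $S$, and let $Z_S$ be the coordinates of $Z$ in an orthonormal basis of $S$. We write $H_k$ for the Hermite tensor of order $k$.

### 2.1 The Feasible Central Subspace

An *algorithm* is a sequence of randomized programs with size and running time polynomial in $p$. A program may use real arithmetic, comparisons, square roots, spectral decompositions, and draws from $N(0,1)$ and from $\mu$. It may contain real constants depending on $p$ and $\mu$, but not on $B$. Our lower bounds thus apply even when the link is known. An algorithm is *$\kappa$-feasible* if it uses $O(p^{\kappa'})$ observations for some $\kappa'<\kappa$.

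Probabilities are averaged over a uniformly distributed $B$, so lower bounds also hold in the worst case. Conversely, any algorithm can be made *equivariant* by rotating the covariates uniformly at random and undoing the rotation in its output. It then has its average performance at every $B$.

We call $S$ *$\kappa$-recoverable* along an infinite set of dimensions if some $\kappa$-feasible algorithm returns a projection $\widehat\Pi$ with $\|\widehat\Pi-B\Pi_SB^{\rm T}\|\to0$ in probability along that set.

**Theorem 2.1.** *Under C1–C2, every infinite set of dimensions has an infinite subset $\mathcal N$ for which there are subspaces $S_\kappa\subset\mathbb R^d$, $\kappa>1$, with the following properties.*

*(a) $S_\kappa$ is $\kappa$-recoverable along $\mathcal N$. It contains every subspace that is $\kappa$-recoverable along an infinite subset of $\mathcal N$.*

*(b) For $S=S_\kappa$ and $1\le k<2\kappa$, $E\{H_k(Z_{S^\perp})\mid Z_S,W\}=0$.*

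This $S_\kappa$ is the feasible central subspace. The subsequence is needed because an algorithm might succeed only in a sparse set of dimensions. From now on $p\to\infty$ in $\mathcal N$, and $n=\lfloor p^\kappa\rfloor$.

The subspaces increase with $\kappa$. We call $\kappa$ a *continuity point* if $S_{\kappa'}=S_\kappa$ for some $\kappa'>\kappa$. At most $d$ values fail to be continuity points. Part (b) reflects the algorithm of Damian et al. (2025). It implies that $W$ is independent of $X$ given $Z_{S_\kappa}$ once $\kappa$ is large.

### 2.2 Sufficiency for Polynomial-Time Procedures

For a bounded function $h(Z,W)$ with mean zero, put $\mu_h=(1+n^{-1/2}h)\mu$. Let $\operatorname{pr}_h$ refer to samples in which $(Z,W)\sim\mu_h$, while the part of $X$ orthogonal to $B$ remains independent and Gaussian. A *test* is an algorithm that takes $n$ observations and returns 0 or 1.

**Theorem 2.2.** *Under C1–C2, let $\kappa>1$ be a continuity point, let $h$ be bounded with mean zero, and put $\bar h=E(h\mid Z_{S_\kappa},W)$. Then every test $\mathcal A$ satisfies*
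$$
\operatorname{pr}_h(\mathcal A=1)-\operatorname{pr}_{\bar h}(\mathcal A=1)\to0 .
$$

The function $\bar h$ is the score of the experiment in which only $(Z_{S_\kappa},T,Y)$ is recorded. When the subspace is zero, sufficiency extends beyond local alternatives.

**Theorem 2.3.** *Under C1–C2, let $\kappa>1$ be a continuity point. Then $S_\kappa=\{0\}$ if and only if every test $\mathcal A$ satisfies*
$$
\operatorname{pr}(\mathcal A=1)-Q^n(\mathcal A=1)\to0 .
$$

Thus the conjecture that testing is hard below the low-degree threshold follows, in these models, from the conjecture that consistent estimation of any nonzero subspace is hard there.

## 3 Average Causal Effect: Estimator and Efficiency Bound

For a subspace $S$, let $\pi^S=E(T\mid Z_S)$, $m_t^S=E(Y\mid Z_S,T=t)$ and $D_S=E(m_1^S-m_0^S)$. Define
$$
\varphi_S=\frac{T(Y-m_1^S)}{\pi^S}-\frac{(1-T)(Y-m_0^S)}{1-\pi^S}+m_1^S-m_0^S-D_S,\qquad v_S=E\varphi_S^2. \tag{1}
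$$
This is the AIPW influence function (Robins et al., 1994) of the reduced data. For $S=\mathbb R^d$ we write $\varphi$ and $v$, so that $v$ is the bound of Hahn (1998).

### 3.1 The Reduced AIPW Estimator

Let $S=S_\kappa$. Let $S^\circ\subset S$ be the smallest subspace through which the law of $W$ given $Z_S$ depends on $Z_S$, and let $r=\dim S^\circ$. Each step below uses new observations.

**Step 1.** Compute an orthonormal basis $\widehat A$ of a consistent $\kappa$-feasible estimate of $BS$.

**Step 2.** For each $\psi$ in a fixed finite family, given in Appendix A.5, average
$$
X\psi(\widehat A^{\rm T}X,W)-\widehat A\,\nabla\psi(\widehat A^{\rm T}X,W)
$$
over $n/\log^3n$ observations. Replace $\widehat A$ by the $r$ leading left singular vectors of the matrix of these averages. Repeat this $\lceil\log n\rceil$ times.

**Step 3.** With $n/\log n$ observations, regress $T$, $TY$ and $(1-T)Y$ on $\widehat A^{\rm T}X$, using empirical Hermite coefficients up to degree $n^{1/(4d)}$. Form $\widehat\pi$, and form $\widehat m_1,\widehat m_0$ as ratios. Truncate the fits to the bounds implied by C1–C2.

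**Step 4.** Let $\widehat D$ be the AIPW average over the remaining observations.

If $r=0$, then $\widehat D$ is a difference in means. The algorithm in Step 1 and the tuning in Step 2 may depend on $\mu$, so the optimality below is local.

### 3.2 Asymptotic Properties

Let $\mathcal T$ be the set of bounded mean-zero $h$ with $E(h\mid Z,T)=E(h\mid Z)$. For these $h$, the law $\mu_h$ has the same propensity score as $\mu$, while the response laws and the law of $Z$ may change. They are departures against which a doubly robust method is meant to protect. Let $D(h)$ be the causal effect under $\mu_h$, and define
$$
v_\kappa=\begin{cases}v_{S_\kappa}&\text{if $\pi$ is a function of $Z_{S_\kappa}$},\\ \infty&\text{otherwise.}\end{cases}
$$

**Theorem 3.1.** *Under C1–C2, let $\kappa>2$ and $S=S_\kappa$. Then*
$$
\sqrt n(\widehat D-D_S)=n^{-1/2}\sum_{i=1}^n\varphi_S(O_i)+o_p(1).
$$
*If $\pi$ is a function of $Z_S$, or if both $m_0$ and $m_1$ are, then $D_S=D$. In the first case $\sqrt n\{\widehat D-D(h)\}\to N(0,v_\kappa)$ in distribution under $\operatorname{pr}_h$, for every $h\in\mathcal T$.*

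**Theorem 3.2.** *Under C1–C2, let $\kappa>1$ be a continuity point. For every estimator $\widetilde D$ computed by an algorithm from $n$ observations, and every $c>0$,*
$$
\sup_{h\in\mathcal T}\limsup_{p\to\infty}\operatorname{pr}_h\{\sqrt n\,|\widetilde D-D(h)|>c\}\ \ge\ 2\Phi(-c/\sqrt{v_\kappa}).
$$
*Here $\Phi$ is the standard normal distribution function, and the right side is 1 when $v_\kappa=\infty$.*

Theorem 3.2 assumes neither regularity nor asymptotic linearity. It therefore covers every polynomial-time implementation of imputation or shrinkage. When the bound is finite, the cost of computation is
$$
v_\kappa-v=E\left[\pi(1-\pi)\left\{\frac{m_1-m_1^{S_\kappa}}{\pi}+\frac{m_0-m_0^{S_\kappa}}{1-\pi}\right\}^2\right].
$$
Hence $v_\kappa$ is a nonincreasing step function of $\kappa$. It has at most $d$ jumps and eventually equals $v$.

The two nuisance models play different roles. If the response indices are recoverable and the propensity indices are not, then for $\kappa>2$ the estimator $\widehat D$ is still asymptotically normal around $D$ at $\mu$. Yet no algorithm is root-$n$ consistent uniformly over $\mathcal T$. Ghosh et al. (2018) expected inference with their shrinkage estimator to be nonuniform. In this situation the same is true of every polynomial-time estimator.

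Finally, $Q$ describes a completely randomized experiment whose causal effect is the naive contrast $D_{\{0\}}=E(Y\mid T=1)-E(Y\mid T=0)$. Applying Theorem 2.3 to the test $1(|\widetilde D-D_{\{0\}}|>\epsilon)$ gives the next result.

**Corollary 3.3.** *Under C1–C2, let $\kappa>1$ be a continuity point with $S_\kappa=\{0\}$. Any algorithm that estimates the causal effect consistently under $Q$ converges in probability to $D_{\{0\}}$ in the observational study as well.*

For a single index with a nonconstant link, there is thus one threshold $\kappa^*=\inf\{\kappa>1:S_\kappa=\mathbb R\}$. For $1<\kappa<\kappa^*$, such algorithms remove none of the confounding. For $\kappa>\max(2,\kappa^*)$, the classical bound $v$ is attained.

## 4 Examples

Let $f_k$ be smooth and compactly supported, with $|f_k|\le1$ and first nonzero Hermite coefficient in degree $k$. One choice is a multiple of the $k$th derivative of a bump function divided by the normal density. Put $c_k=Ef_k(Z_1)^2$, and let $Y$ take the values $\pm1$. The restricted lower bounds cited in Section 1 predict that $S_\kappa$ is no larger than Theorem 2.1(b) forces it to be. The thresholds in this section assume that prediction.

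**A randomized trial.** Let $\pi=1/2$ and $m_0=m_1=\{f_5(Z_1)+f_7(Z_2)\}/3$. The bound $v_\kappa$ equals $4$ below $\kappa=5/2$. It falls to $4(1-c_5/9)$ above $5/2$, and to $4\{1-(c_5+c_7)/9\}$ above $7/2$.

**An instrument that is hard to find.** Let $\pi=1/2+f_7(Z_2)/4$ and $m_0=m_1=f_1(Z_1)/2$. For $2<\kappa<7/2$, $\widehat D$ is root-$n$ consistent, but $v_\kappa=\infty$.

**A confounder that is hard to find.** Let $\operatorname{pr}(T=t,Y=y\mid Z)=\{3+(2t-1+y)f_k(Z)\}/12$. Then $D=-2E\{f_k^2/(9-f_k^2)\}<0$, while the naive contrast is zero. For $1<\kappa<k/2$, the estimators in Corollary 3.3 converge to zero.

## 5 Discussion

In the model studied here, the limit of robust polynomial-time inference is set by the dimension reduction problem. For $\kappa>2$, a method can improve on the local minimax risk of reduced AIPW only if more directions can be recovered.

We have not proved that $S_\kappa$ is ever smaller than the central subspace, which would require a superpolynomial lower bound for general algorithms. Three further questions remain open. The first is whether $v_\kappa$ is attained for $1<\kappa\le2$. The second is whether global sufficiency, as in Theorem 2.3, holds when $S_\kappa$ is neither zero nor the whole central subspace. The third is the extension to other covariate laws, since the proofs rely on Gaussian smoothing and rotation invariance.

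## Appendix

Constants $c,C$ do not depend on $p$. For matrices, $\|\cdot\|$ is the operator norm. For functions of $j$ observations, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q^j)$. A rotation acts on such a function by rotating all its covariate arguments together.

### A.1 Proof of Theorem 2.1

If $S$ and $S'$ are $\kappa$-recoverable along the same set, then so is $S+S'$. Indeed, the sum of the two estimates is consistent for $B(\Pi_S+\Pi_{S'})B^{\rm T}$. The nonzero eigenvalues of this matrix are fixed, so its range is consistently estimated by a leading eigenspace.

Enumerate the rationals $\kappa_i>1$, and let $\mathcal N_0$ be the given set. Among subspaces that are $\kappa_i$-recoverable along some infinite subset of $\mathcal N_{i-1}$, choose one of largest dimension. Call it $S_{\kappa_i}$, and call the subset $\mathcal N_i$. Let $\mathcal N$ be a diagonal sequence. Closure under sums gives (a) for rational $\kappa$.

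For general $\kappa$, take the union of the nested subspaces $S_{\kappa_i}$ with $\kappa_i<\kappa$. The union equals one of them, and every $\kappa$-feasible algorithm is $\kappa_i$-feasible for some $\kappa_i<\kappa$. This proves (a).

The next lemma says that even weak information on further directions is unavailable.

**Lemma A.1.** *If a $\kappa$-feasible algorithm returns a positive semidefinite $p\times p$ matrix $\widehat\Gamma$, then*
$$
\operatorname{tr}(\Pi_{S_\kappa^\perp}B^{\rm T}\widehat\Gamma B)/(1+\operatorname{tr}\widehat\Gamma)\to0\quad\text{in probability}.
$$

*Proof.* Divide $\widehat\Gamma$ by $1+\operatorname{tr}\widehat\Gamma$, and make the algorithm equivariant. Invariance under the orthogonal maps fixing $B$ gives
$$
E(\widehat\Gamma\mid B)=B\Sigma_pB^{\rm T}+c_p(I-BB^{\rm T}),\qquad \Sigma_p=E(B^{\rm T}\widehat\Gamma B),\quad 0\le c_p\le(p-d)^{-1}.
$$
Take a subsequence along which $\Sigma_p\to\Sigma$. The average of $\lceil\log p\rceil$ independent runs is still $\kappa$-feasible. Since $\|\widehat\Gamma\|_F\le1$, it is consistent for $B\Sigma B^{\rm T}$ in operator norm. The range of $\Sigma$ is therefore $\kappa$-recoverable along the subsequence, and lies in $S_\kappa$ by (a). Hence $\operatorname{tr}(\Pi_{S_\kappa^\perp}\Sigma_p)\to0$. ∎

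Suppose that (b) fails. Then $E\{a(Z_S,W)H_k(Z_{S^\perp})\}\ne0$ for some compactly supported, continuous, piecewise linear $a$. Let $\widehat A$ be a uniformly random orthonormal basis of a consistent estimate of $BS$. For a new observation, write
$$
\Xi=a(\widehat A^{\rm T}X,W)\,(I-\widehat A\widehat A^{\rm T})^{\otimes k}H_k(X)
$$
as a $p\times p^{k-1}$ matrix, and let $G=E(\Xi\mid\widehat A,B)$.

For each $\epsilon>0$, with probability bounded away from zero, $\widehat A^{\rm T}X$ is within $\epsilon$ of $Z_S$ in $L^2$. By Bessel's inequality, $G$ is then within $C\epsilon$ of $(B\Pi_{S^\perp})^{\otimes k}E\{a(Z_S,W)H_k(Z)\}$. This tensor has a fixed nonzero norm. For small $\epsilon$, a leading eigenvector of $GG^{\rm T}$ is therefore close to $BS^\perp$. By Lemma A.1, we reach a contradiction if $GG^{\rm T}$ can be estimated consistently.

Let $G_1,G_2$ be independent means of $N=\lceil p^{\kappa'}\rceil$ copies of $\Xi$, where $\max(1,k/2)<\kappa'<\kappa$. For every fixed matrix $A$ of the same shape as $\Xi$, we have $E\operatorname{tr}(\Xi A^{\rm T})^2\le C\|A\|_F^2$. Hence, for any $A$ with $p^{k-1}$ columns, the matrix variance of $\Xi A^{\rm T}$ is at most $C(\|A\|_F^2+p\|A\|^2)$. By Gaussian hypercontractivity, the largest squared norm among $N$ copies has mean at most $p^{1+o(1)}\|A\|_F^2$.

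The matrix Rosenthal inequality (Tropp, 2016) bounds the mean squared norm of a centered independent sum by its matrix variance plus the mean of its largest squared term, up to logarithmic factors in the dimensions. As $N\ge p$,
$$
E\|(G_i-G)A^{\rm T}\|^2\le p^{o(1)}(\|A\|_F^2+p\|A\|^2)/N. \tag{2}
$$
Taking $A=I$ in (2) gives $E(\|G_2\|_F^2+p\|G_2\|^2)\le p^{o(1)}(p+p^k/N)$. Now use (2) for $G_1$ with $A=G_2$, and for $G_2$ with $A=G$. This yields
$$
E\|G_1G_2^{\rm T}-GG^{\rm T}\|^2\le p^{o(1)}(p/N+p^k/N^2)\to0 .\qquad∎
$$

### A.2 Estimation of Hoeffding Components

Call a function *simulable* if it is the mean output of an algorithm whose output has a polynomially bounded second moment, uniformly in the argument. Sums of boundedly many simulable functions with polynomially bounded coefficients are simulable. So are averages over subsets, over rotations, and over arguments drawn from a law that can be sampled. Inner products of simulable functions can be found by Monte Carlo to any inverse polynomial accuracy, with probability tending to one. We take this accuracy high enough to be negligible, and replace estimated matrices by their positive semidefinite parts.

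Let $P'$ have a density with respect to $Q$ that lies between two positive constants. A symmetric statistic $F$ of $n$ observations has a Hoeffding decomposition $F=\sum_j\sum_{|I|=j}F_j(O_I)$ under $P'$. Put $\sigma_j^2=\binom njEF_j^2$, so that $\operatorname{var}F=\sum_{j\ge1}\sigma_j^2$.

Let $\mathcal C$ center a function under $Q$ in each of its arguments, and define
$$
K_j[F]=\mathcal C\,E(F\mid O_1,\dots,O_j)=\mathcal CF_j .
$$
Given $Ln$ observations from $P'$, average $F(o_1,\dots,o_j,O_I)$ over all their subsets $I$ of size $n-j$, and apply $\mathcal C$. Call the result $\widehat K_j[F]$. If $F$ is simulable, then so is $\widehat K_j[F]$ given the data.

**Lemma A.2.** *For fixed $j\ge1$, we have $c\sigma_j^2\le n^j\|K_j[F]\|^2\le C\sigma_j^2$ and*
$$
n^jE\|\widehat K_j[F]-K_j[F]\|^2\le C\sum_{l\ge1}\binom{j+l}{j}L^{-l}\sigma_{j+l}^2 .
$$

*Proof.* The norms under $Q^j$ and $P'^j$ are equivalent, and centering $\mathcal CF_j$ under $P'$ returns $F_j$. This gives the first claim.

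The operator $\mathcal C$ removes every term that omits one of $o_1,\dots,o_j$. Thus $\widehat K_j-K_j=\mathcal C\sum_{l\ge1}\binom{n-j}{l}V_l$, where $V_l$ is the average of $F_{j+l}(o_1,\dots,o_j,O_I)$ over subsets of size $l$. Under $P'$ the $V_l$ are orthogonal, with mean squares $EF_{j+l}^2/\binom{Ln}{l}$. The second claim follows from $\binom nj\binom{n-j}l=\binom n{j+l}\binom{j+l}j$ and $\binom{n-j}l\le L^{-l}\binom{Ln}l$. ∎

### A.3 Proof of Theorem 2.2

Choose $\kappa'>\kappa$ with $S_{\kappa'}=S_\kappa=S$. Let $f\in[0,1]$ be the probability that the test returns 1 given the data, after a random permutation and rotation. Then $f$ is symmetric, invariant and simulable, and its mean does not depend on $B$.

Put $u=h-\bar h$, and let $P_t$ be the law of one observation under $\mu_{\bar h+tu}$. Then
$$
\frac{d}{dt}E_tf=\langle\phi,u\lambda\rangle,\qquad \phi=\sqrt n\,K_1[f],
$$
with $K_1$ computed under $P_t$. If the theorem fails, there are $\epsilon>0$, infinitely many $p$, and $t=t_p\in[0,1]$ with $|\langle\phi,u\lambda\rangle|\ge4\epsilon$.

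By Lemma A.2, $\|\phi\|\le C$, and $\widehat\phi=\sqrt n\,\widehat K_1[f]$ satisfies $E_t\|\widehat\phi-\phi\|^2\le C/L$. For large constants $L$ and $C_1$, the event
$$
\mathcal E=\{\|\widehat\phi\|\le C_1,\ |\langle\widehat\phi,u\lambda\rangle|\ge3\epsilon\}
$$
has probability at least $1/2$ under $P_t^{Ln}$. The likelihood ratio of $P_t^{Ln}$ to $P_B^{Ln}$ has second moment at most $\exp(L\|h\|_\infty^2)$. By Cauchy–Schwarz, $\mathcal E$ also has probability bounded away from zero under $P_B^{Ln}$.

Let $N_\tau$ be the Ornstein–Uhlenbeck semigroup in $x$. Since $u\lambda$ is a fixed function of $(z,w)$, there is a fixed $\tau>0$ with $\|N_\tau(u\lambda)-u\lambda\|\le\epsilon/C_1$. On $\mathcal E$, self-adjointness gives $|\langle N_\tau\widehat\phi,u\lambda\rangle|\ge2\epsilon$. Put
$$
\widehat\Gamma=\int(\nabla N_\tau\widehat\phi)(\nabla N_\tau\widehat\phi)^{\rm T}\,dQ .
$$
The Hermite expansion gives $\operatorname{tr}\widehat\Gamma\le C_1^2/\tau$ on $\mathcal E$. Because $E(u\mid Z_S,W)=0$, the function $u\lambda$ integrates to zero over the Gaussian coordinates in $BS^\perp$. The Poincaré inequality in those coordinates gives, on $\mathcal E$,
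$$
4\epsilon^2\le\|u\lambda\|^2\operatorname{tr}(\Pi_{S^\perp}B^{\rm T}\widehat\Gamma B).
$$
Finally, with $\xi\sim N(0,I_p)$, the gradient
$$
\nabla N_\tau\widehat\phi(x,w)=(e^{2\tau}-1)^{-1/2}E\{\xi\,\widehat\phi(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,\xi,w)\}
$$
is simulable. So $\widehat\Gamma$ is computed by a $\kappa'$-feasible algorithm, contrary to Lemma A.1. ∎

### A.4 Proof of Theorem 2.3

If $S_\kappa\ne\{0\}$, run an equivariant recovery algorithm on two disjoint samples, with output rank fixed at $\dim S_\kappa$. Under $P_B$ the two projections nearly agree. Under $Q$ they are independent and uniform. Comparing them gives a consistent test.

For the converse, assume that $S_{\kappa'}=\{0\}$ for some $\kappa'>\kappa$. On the path from $Q$ to $P_B$, the argument of Appendix A.3 would bound the slope of the acceptance probability only by $o(\sqrt n)$, and we need $o(1)$. We will subtract the invariant parts of the low-order Hoeffding components. The subtracted terms have negligible slope, and a non-negligible remainder would reveal a direction.

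Call a function *smooth* if its derivatives in the covariates up to order four are polynomially bounded. The operations of Appendix A.2 preserve smoothness. Call a family $K^B$ *equivariant* if it is unchanged when $B$ and the covariates are rotated together.

**Lemma A.3.** *Fix $j$ and $\delta>0$. Let $K=K^B$ be a smooth equivariant function of $j$ observations, with $\|K\|=1$ and rotation average zero. No $\kappa'$-feasible algorithm returns, for infinitely many $p\in\mathcal N$, a smooth simulable $\widehat K$ with $E\|\widehat K-K\|^2\le p^{-\delta}$.*

*Proof.* Let $\partial_{ab}$ be the generator of rotations in the coordinate plane $(a,b)$, and put $\mathcal L=-\sum_{a<b}\partial_{ab}^2$. This Casimir operator commutes with rotations. Its kernel consists of the invariant functions, and its other eigenvalues are at least 1. Write $F_\tau=e^{-\tau\mathcal L}F$, and define
$$
\Gamma(F)_{ab}=\sum_c\langle\partial_{ac}F,\partial_{bc}F\rangle .
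$$
This matrix is positive semidefinite and transforms as a tensor under a change of orthonormal basis. Its trace is $2\langle F,\mathcal LF\rangle$. By the spectral theorem,
$$
\tau\operatorname{tr}\Gamma(F_\tau)\le\|F\|^2. \tag{3}
$$

Let $e(\tau)=\operatorname{tr}\Gamma(K_\tau)=-d\|K_\tau\|^2/d\tau$. Then $\int_0^1e(\tau)\,d\tau\ge1-\exp(-2)$, and smoothness gives $e(\tau)\le p^C$. Hence some $\tau\in[p^{-C-1},1]$ satisfies $\tau e(\tau)\ge c/\log p$. Neither $\tau$ nor $e(\tau)$ depends on $B$, so both may be constants of a program.

Choose a basis that begins with the columns of $B$. By equivariance, $\partial_{ab}K_\tau=0$ whenever $a,b>d$. Therefore $\operatorname{tr}\{B^{\rm T}\Gamma(K_\tau)B\}\ge e(\tau)/2$. Apply (3) to $\widehat K-K$. The triangle inequality then shows that $\widehat\Gamma=\Gamma(\widehat K_\tau)/e(\tau)$ satisfies
$$
\operatorname{tr}\widehat\Gamma=1+o_p(1),\qquad \operatorname{tr}(B^{\rm T}\widehat\Gamma B)\ge1/2-o_p(1).
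$$
This contradicts Lemma A.1, provided that $\widehat\Gamma$ can be computed.

Let $\mathcal R$ average over rotations by $\pm\theta$ in a random coordinate plane, and put $\eta=\theta^2/\{p(p-1)\}$. Choose $\theta$ so that $\tau/\eta$ is an integer. The semigroup does not increase the $L^2$ norms of rotational derivatives. Taylor's formula thus gives $\|(\mathcal R-e^{-\eta\mathcal L})\widehat K_s\|\le p^C\theta^4$ for all $s\ge0$. Telescoping gives $\|\mathcal R^{\tau/\eta}\widehat K-\widehat K_\tau\|\le p^C\theta^2$.

For inverse polynomial $\theta$, the function $\mathcal R^{\tau/\eta}\widehat K$ is simulable by a random walk. Its difference quotients with angle $\theta$ approximate $\partial_{ab}\widehat K_\tau$ within $p^C\theta$. A small enough inverse polynomial $\theta$ completes the proof. ∎

Put $s_B(x,w)=\lambda(w\mid B^{\rm T}x)-1$ and $k=\lceil2\kappa'\rceil$. By Theorem 2.1(b), $s_B$ has no Hermite component of degree below $k$. Consequently
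$$
|\langle s_B,s_{B'}\rangle|\le C\|B^{\rm T}B'\|^k,\qquad \epsilon_p:=\sqrt n\,p^{-k/4}\to0. \tag{4}
$$

**Lemma A.4.** *Let $G$ be an invariant function of a fixed number $m$ of observations. Let $G[l]$ be its inner product with $s_B^{\otimes l}$ in the last $l$ arguments. Then $\|G[l]\|\le Cp^{-kl/4}\|G\|$.*

*Proof.* Fix the other arguments $o$, and let $U$ be uniform among the orthogonal maps fixing their covariates. By invariance, $s_B^{\otimes l}$ may be replaced by $E_Us_{UB}^{\otimes l}$. Cauchy–Schwarz and (4) give
$$
G[l](o)^2\le\|G(o,\cdot)\|^2E_U\langle s_B,s_{UB}\rangle^l\le C\|G(o,\cdot)\|^2E_U\|B^{\rm T}UB\|^{kl}.
$$
The norm of $G[l]$ does not depend on $B$, so we may average over $B$. The span of the fixed covariates contributes $O(p^{-1})$ to $B^{\rm T}UB$ in each $L^q$, and its complement contributes $O(p^{-1/2})$. Integrating over $o$ gives the bound. ∎

We now prove the converse. Define $f$ as in Appendix A.3, but first replace each $X_i$ by $(1-n^{-4})^{1/2}X_i+n^{-2}\xi_i$ with independent Gaussian $\xi_i$. This makes $f$ smooth. It leaves $Q$ unchanged, and by C2 it changes $P_B^n$ by $O(1/n)$ in total variation.

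Let $P_t=(1+ts_B)Q$. An observation from $P_t$ is obtained from one from $P_B$ by redrawing $X$ with probability $1-t$. For a fixed symmetric statistic $F$,
$$
\frac d{dt}E_tF=n\langle K_1[F],s_B\rangle. \tag{5}
$$
By the mean value theorem, it suffices to show that (5) tends to zero for $F=f$ along an arbitrary sequence $t=t_p\in[0,1]$. All components below are taken under this $P_t$.

*Elimination.* Let $L=\lceil p^{(\kappa'-\kappa)/2}\rceil$, and fix $M$ with $nL^{-M/2}\to0$. For $m=M,M-1,\dots,1$, define
$$
G_m=\text{rotation average of }K_m\Big[f-\sum_{m'>m}U_{m'}\Big],\qquad U_m=\sum_{|I|=m}G_m(O_I),
$$
and let $R=f-\sum_{m=1}^MU_m$. Each $G_m$ is symmetric, invariant, smooth, and centered under $Q$ in every argument.

Each $G_m$ is also simulable without knowledge of $B$. Indeed, averaging over rotations is the same as averaging over $B$. The algorithm can draw its own uniform $B'$ and generate the remaining observations from $(1+ts_{B'})Q$. Hence $R$ is smooth and simulable.

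We have $K_j[U_m]=0$ for $j>m$, and
$$
K_j[U_m]=\binom{n-j}{m-j}t^{m-j}G_m[m-j],\qquad j\le m. \tag{6}
$$
In particular $K_m[U_m]=G_m$, so $K_j[R]$ has rotation average zero for every $1\le j\le M$.

*The subtracted terms.* Put $a_m=n^{m/2}\|G_m\|$. Rotation averaging is a contraction. By Lemmas A.2 and A.4 and (6),
$$
a_m\le C+C\sum_{m'>m}\epsilon_p^{m'-m}a_{m'} .
$$
Thus every $a_m$ is bounded. By (6) and Lemma A.4, the slope (5) of $U_m$ is at most $n^m|G_m[m]|\le Ca_m\epsilon_p^m$ in absolute value, and this tends to zero.

*The remainder.* Let $\sigma_j$ refer to $R$. These numbers do not depend on $B$. For $j>M$ they are those of $f$, so $\sigma_j\le1$. We claim that for $1\le j\le M$ and all large $p$,
$$
\sigma_j^2\le L^{1/2}\sum_{l\ge1}\binom{j+l}jL^{-l}\sigma_{j+l}^2+L^{-M}. \tag{7}
$$
Suppose that (7) fails infinitely often for some $j$. Then $\|K_j[R]\|\ge p^{-C}$. Dividing $K_j[R]$ and $\widehat K_j[R]$ by this norm keeps both smooth and keeps the second simulable. By Lemma A.2, their mean squared distance becomes at most $CL^{-1/2}$. Only $Ln$ observations are used, so this contradicts Lemma A.3.

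Downward induction in (7) now gives $\sigma_j^2\le CL^{-(M+1-j)/2}$. The bound holds for $j>M$, and the induction step uses $\sum_{l\ge1}\binom{j+l}jL^{(1-l)/2}\le C$. The slope (5) of $R$ is therefore at most $C\sqrt n\,\sigma_1\le C(nL^{-M/2})^{1/2}$ in absolute value, which tends to zero. Since $f=R+\sum_mU_m$, the proof is complete. ∎

### A.5 Proof of Theorem 3.1

*The subspace.* Let $\ell=\nabla_z\log\lambda(W\mid Z)$, and let $\bar\lambda$ be the density of $W$ given $Z_S$. Gaussian integration by parts shows that the vector in Step 2 has mean
$$
B\,E\{\psi(\widehat A^{\rm T}X,W)\,\ell\}. \tag{8}
$$
By Theorem 2.1(b) with $k=1$, $E(\ell\mid Z_S,W)=\nabla\log\bar\lambda$, and the values of this gradient span $S^\circ$.

Products of a monomial in $Z_S$ and the indicator of a rectangle in $W$ span a dense subspace of $L^2$. So finitely many such $\psi$ give vectors $E(\psi\ell)$ that span $S^\circ$. Include all monomials up to the largest degree used, so that spanning holds in every orthonormal basis of $S$. By compactness, the $r$th singular value is bounded below over these bases. The first round of Step 2 thus estimates $BS^\circ$ consistently. For later rounds, choose the family in the same way with $S^\circ$ in place of $S$.

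Let $Z_\perp$ and $\ell_\perp$ be the components orthogonal to $S^\circ$. The part of $Z_S$ orthogonal to $S^\circ$ is independent of $(Z_{S^\circ},W)$. Together with Theorem 2.1(b) for $k=1,2$, this shows that $Z_\perp$ has conditional mean zero and identity covariance given $(Z_{S^\circ},W)$. By integration by parts, $\ell_\perp$ and $Z_\perp\ell_\perp^{\rm T}$ have conditional mean zero.

Suppose that $\widehat A$ is within $\delta$ of an orthonormal basis $A$ of $BS^\circ$. Choose $A$ so that $A^{\rm T}\widehat A$ is symmetric and positive definite. Then $A^{\rm T}\widehat A=I+O(\delta^2)$. For $\psi$ with derivatives of polynomial growth, a Taylor expansion and the preceding moment identities give
$$
E\psi(\widehat A^{\rm T}X,W)=E\psi(A^{\rm T}X,W)+O(\delta^2),\qquad E\{\psi(\widehat A^{\rm T}X,W)\ell_\perp\}=O(\delta^2). \tag{9}
$$
By (8), (9) and Chebyshev's inequality, the errors in all later rounds satisfy
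$$
\delta_{i+1}\le C\delta_i^2+C(p/n)^{1/2}\log^3n
$$
with probability tending to one. As $\kappa>2$, the final error is $\delta=o_p(n^{-1/4})$.

*The effect.* Given $\widehat A$ and $B$, the vector $V=\widehat A^{\rm T}X$ is standard Gaussian. The three regressions on $V$ are Gaussian averages of functions with bounded derivatives, so their derivatives of each order are uniformly bounded. The series in Step 3 have $O(n^{1/4})$ terms and bias smaller than every power of $n$. Their $L^2$ errors are therefore $o_p(n^{-1/4})$.

A rotation within $O(\delta)$ of the identity carries $A$ to $\widehat A$. Hence the same regressions are within $O(\delta)$ in $L^2$ of those on $A^{\rm T}X$, which define $\pi^S$ and $m_t^S$.

For the data $(V,W)$, the mean of an AIPW summand differs from the $V$-adjusted contrast by at most a constant times the product of the propensity and response errors. Apply this once to the fitted functions and once to $(\pi^S,m_t^S)$ evaluated at $V$. The two means differ by $o_p(n^{-1/2})$. By (9), the second is $D_S+O(\delta^2)$. The fitted summand converges in $L^2$ to $\varphi_S+D_S$, and Steps 1–3 use $o(n)$ observations. This proves the expansion.

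If $\pi$ is a function of $Z_S$, then $m_t^S=E(m_t\mid Z_S)$. If $m_t$ is a function of $Z_S$, then $m_t^S=m_t$. Either hypothesis gives $D_S=D$. Under the first,
$$
\varphi_S-\varphi=(T-\pi)\left\{\frac{m_1-m_1^S}{\pi}+\frac{m_0-m_0^S}{1-\pi}\right\}, \tag{10}
$$
which is orthogonal to $\mathcal T$ in $L^2(\mu)$. Since $\sqrt n\{D(h)-D\}\to E(\varphi h)$, Le Cam's third lemma gives the last claim. ∎

### A.6 Proof of Theorem 3.2

Let $S=S_\kappa$, and fix $h\in\mathcal T$ with $E(\varphi h)\ne0$. For each real $\theta$, the indicator of $\sqrt n|\widetilde D-D(\theta h)|>c$ is a test. By Theorem 2.2, its mean under $\operatorname{pr}_{\theta h}$ equals its mean under $\operatorname{pr}_{\theta\bar h}$ up to $o(1)$.

Even with $B$ revealed, the family $\operatorname{pr}_{\theta\bar h}$ is locally asymptotically normal with information $E\bar h^2$. The target has derivative $E(\varphi h)$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) therefore bounds the supremum in Theorem 3.2 below by
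$$
2\Phi\{-c\,(E\bar h^2)^{1/2}/|E(\varphi h)|\}.
$$
If $\bar h=0$, the same bound holds directly, because the laws coincide and arbitrarily many target intervals are disjoint. It remains to show that
$$
\sup_{h\in\mathcal T}\{E(\varphi h)\}^2/E\bar h^2=v_\kappa. \tag{11}
$$

Among mean-zero functions in $L^2(\mu)$, the orthogonal complement of $\mathcal T$ consists of the functions $(T-\pi)b(Z)$. Also, by C2, $\mu$ has the same null sets as the product of its marginals.

Suppose that $\pi$ is a function of $Z_S$. By (10), $E(\varphi h)=E(\varphi_S\bar h)$. A mean-zero function of $(Z_S,W)$ that is orthogonal to every $\bar h$ is orthogonal to $\mathcal T$. It therefore equals $(T-\pi)b(Z)$, and the equivalence of null sets forces $b$ to be a function of $Z_S$. By (1), $\varphi_S$ is orthogonal to all such functions. Hence $\varphi_S$ lies in the closure of $\{\bar h:h\in\mathcal T\}$, and the supremum in (11) equals $v_S$.

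Conversely, suppose that the supremum is finite. By the Riesz theorem, there is a mean-zero $\chi(Z_S,W)$ with $E(\chi h)=E(\varphi h)$ for all $h\in\mathcal T$. Thus $\chi=\varphi+(T-\pi)b(Z)$. Comparing two response values among the treated gives
$$
\chi(z_S,1,y)-\chi(z_S,1,y')=(y-y')/\pi(z)
$$
for almost all $(z,y,y')$. By C1, $y\ne y'$ on a set of positive measure, so $\pi$ is a function of $Z_S$. This proves (11). ∎
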